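# Distributed Prevention of Coverage Holes Among Any Number of Convex Fields of View via Sampled Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a distributed method that keeps a team of quadcopters from enclosing an unmonitored area with any number of their fields of view (FOVs). At common sampling instants, each quadcopter exchanges its exact state with those whose FOVs lie within an arbitrary distance $\rho>0$ of its own. From these data it computes constraints on its own FOV. For planar convex FOVs in any configuration, we prove that the constraints keep the number of holes at or below its sampled value. For circular FOVs and single-integrator dynamics, we enforce them by control barrier functions. The resulting program is strictly feasible at all times, for every initial state and every closed convex input set with zero in its interior. A hole-free team therefore stays hole-free, even when its graph switches. Any finite nominal motion that respects the input bounds and stays in the interior of the set of connected hole-free configurations is left unmodified, provided the sampling rate and gain are high enough. We also show that no filter with a fixed hop limit that leaves idle quadcopters at rest can offer both guarantees for large teams when $\rho=0$.

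## I. Introduction

A team of camera-carrying quadcopters can observe a large area at high resolution. An unobserved patch surrounded by the team's FOVs is called a coverage hole. It leaves a gap in the combined image and can conceal the event that the team was sent to find. Coverage controllers optimize an aggregate measure of image quality and may open such holes as they run. This motivates a safety filter that corrects their commands before a hole forms.

A hole can form in two ways. A covered point can become exposed as the FOVs around it recede, or an uncovered bay can be sealed when two FOVs touch at its mouth. The second event changes the overlap graph, and the resulting hole may be bounded by arbitrarily many FOVs. This paper prevents both events with one-hop communication.

### A. Related Work

Distributed coverage control was developed for mobile sensors in [3] and for aerial cameras in [4]. The closest work to ours is that of Funada et al. [1], which extends [2]. They use the power diagram to encode holes within a trio of circular FOVs, and they divide a nonsmooth control barrier function (CBF) condition among the trio. To our knowledge, theirs is the strongest existing prevention guarantee for this model. It has three restrictions:

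- Only holes enclosed by a trio are considered.
- The invariance result [1, Thm. 4] is hybrid in the sense of [6]: it assumes that no hole is present immediately after each graph change. In the nine-quadcopter simulation of [1], a hole does appear at such a change.
- The validity result [1, Thm. 5] assumes nondegenerate trios and unbounded inputs, and it excludes three families of configurations.

Ong et al. [7] obtain continuous controllers for logical compositions of CBFs, but joint feasibility has to be verified separately. Homology has been used to certify coverage [8] and to track holes in moving networks [9]. Frommer and Diaz-Mercado [10] compute arrangements of heterogeneous discs without internal gaps. Liu and Bhattacharya [11] study the closure of existing holes, and their analysis assumes that only finitely many temporary holes appear later. Cannon et al. [12] give local rules that preserve the absence of holes for particles moving one at a time on a lattice.

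Our construction borrows several ideas. Keeping neighbors close to a shared point comes from the connectivity constraints of Ando et al. [13]. Keeping them on opposite sides of a line is the principle of buffered Voronoi cells [14]. Maintaining a global property through renewable certificates is the viewpoint of kinetic data structures [15]. The new element is a local choice of certificates that controls all holes while every agent moves and the pattern of overlaps changes.

### B. Proposed Approach and Contributions

We attach constraints to pairs and triples of nearby FOVs. Each constrained group keeps a common point, stays apart, or keeps its intersection inside the covered region. The third option allows overlaps to be created and destroyed safely. The contributions are the following.

**(a)** For arbitrary convex FOVs, a move that satisfies the constraints does not increase the number of holes (Theorem 2). No general position is assumed. Noncircular FOVs were left as future work in [1].

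**(b)** For the circular FOVs and dynamics of [1], we give a distributed CBF program that is always strictly feasible, also under input bounds that contain zero in their interior. It keeps every hole-free team hole-free for all time (Theorem 3). This removes the three restrictions above.

**(c)** In the same model, the program leaves unmodified every finite motion with allowed inputs in the interior of the set of connected hole-free configurations. The required sampling rate and gain depend explicitly on the motion (Theorem 4).

**(d)** Unlike [1], we need a common clock and communication across a gap $\rho>0$, and we do not let separate covered regions merge. The last two requirements cannot be dropped in general for filters with a fixed hop limit that leave idle quadcopters at rest (Theorem 5).

The paper is theoretical and reports no experiments.

## II. Preliminaries

Let $\mathcal N=\{1,\dots,n\}$. For a family $G=(G_i)_{i\in\mathcal N}$ of nonempty compact convex subsets of $\mathbb R^2$, write $G_\sigma=\bigcap_{i\in\sigma}G_i$. The *nerve* $\mathcal K(G)$ is the simplicial complex of all nonempty $\sigma\subset\mathcal N$ with $G_\sigma\ne\emptyset$. Homology has coefficients in $\mathbb Z_2$. We use the following consequence of the nerve theorem and Alexander duality.

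**Theorem 1** ([16], [17]). *The union $\bigcup_iG_i$ has $\dim H_0(\mathcal K(G))$ components, its complement has $\dim H_1(\mathcal K(G))$ bounded components, and $H_2(\mathcal K(G))=0$.*

We also use Helly's theorem [18]: a finite family of at least three planar convex sets has a common point if every three members do.

A *convex body* is a compact convex set with nonempty interior. A convex body $F_i$ has support function and signed distance
$$s_i(\theta)=\max_{q\in F_i}\theta^\top q,\qquad d_i(q)=\max_{\|\theta\|=1}\big(\theta^\top q-s_i(\theta)\big).$$
Outside $F_i$, the value $d_i(q)$ is the distance to $F_i$. Inside, it is minus the distance to the boundary. The Hausdorff distance $d_H$ between convex bodies is the uniform distance between their support functions on unit vectors [18]. Hence a second body $F_i'$ satisfies
$$|d_i'(q)-d_i(q)|\le d_H(F_i',F_i)\quad\text{for all }q. \tag{1}$$

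## III. Problem Statement

### A. Quadcopters and Fields of View

A *configuration* $F=(F_1,\dots,F_n)$ assigns to Quadcopter $i$ a convex body $F_i\subset\mathbb R^2$, its FOV on the ground.

For the control design we use the model of [1], which we call the *circular model*. The state $\mathbf p_i=[x_i\ y_i\ z_i\ \lambda_i]^\top$ comprises the position and the focal length, with $z_i,\lambda_i>0$. The FOV is the closed disc with center $c_i=[x_i\ y_i]^\top$ and radius $R_i=rz_i/\lambda_i$, where $r>0$ is a constant. The dynamics are
$$\dot{\mathbf p}_i=u_i,\qquad u_i\in\mathcal U_i . \tag{2}$$
Here $\mathcal U_i\subset\mathbb R^4$ is closed and convex, with $0$ in its interior. The case treated in [1] is $\mathcal U_i=\mathbb R^4$.

### B. Communication Graph

Fix $\rho>0$. The graph $\mathcal G_\rho$ joins $i\ne j$ when $\operatorname{dist}(F_i,F_j)\le\rho$, and $\mathcal N_i$ denotes the set of neighbors of $i$. Neighbors exchange their states at common instants $0=\tau^0<\tau^1<\cdots$, with $\tau^k\to\infty$.

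On each sampling interval, the nominal input $u_{i,\rm nom}$ is a bounded continuous function of time and of the team's state. A coverage gradient that is sampled and held is one example.

### C. Unmonitored Areas to Be Prevented

**Definition 1.** A *hole* of $F$ is a bounded component of $\mathbb R^2\setminus\bigcup_iF_i$. We write $\beta_1(F)$ for the number of holes and $\beta_0(F)$ for the number of components of $\bigcup_iF_i$.

If three discs overlap pairwise, they cover the sides of the triangle spanned by their centers. Any uncovered point of that triangle then lies in a hole. Thus $\beta_1(F)=0$ excludes the trio holes of [1] as well as all larger ones. Our goal is to ensure that $\beta_1(F(0))=0$ implies $\beta_1(F(t))=0$ for every $t\ge0$.

## IV. Prevention of Coverage Holes

We first construct constraints for general convex FOVs and prove that they prevent holes. We then turn them into an algorithm for the circular model and establish its validity.

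### A. Local Constraints Preventing a Hole

Let $F$ be the configuration at a sampling instant. For a pair or triple $\sigma\subset\mathcal N$, define
$$\mu_\sigma=\min_{q}\max_{i\in\sigma}d_i(q),$$
and let $q_\sigma$ be the lexicographically smallest minimizer. Then $\sigma\in\mathcal K(F)$ if and only if $\mu_\sigma\le0$.

For a disjoint pair $\sigma=\{i,j\}$, let $\theta_{ij}=-\theta_{ji}$ be the unit direction of the shortest vector from $F_i$ to $F_j$. It satisfies
$$s_i(\theta_{ij})+s_j(\theta_{ji})=-\operatorname{dist}(F_i,F_j)=-2\mu_\sigma . \tag{3}$$

A sign change of $\mu_\sigma$ is harmless if it occurs well inside the covered region. To measure this, set
$$g_\sigma(q)=\max\Big\{\max_{i\in\sigma}d_i(q),\ \max_{l\in\mathcal N}\big(-d_l(q)\big)\Big\}\ge0,$$
$$e_\sigma=\min\Big\{\rho,\ \min_{q\in\mathbb R^2}g_\sigma(q)\Big\},\qquad e_{\sigma,l}=\min\Big\{\rho,\ \min_{q\in F_l}g_\sigma(q)\Big\}\ge e_\sigma .$$
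A point at distance less than $e_\sigma$ from every member of $\sigma$ thus lies at depth at least $e_\sigma$ in some FOV.

A *bare edge* is a pair in $\mathcal K(F)$ that is contained in no triple of $\mathcal K(F)$. The team uses one of two choices for a set $E$ of *released* pairs. If it is allowed to split, $E$ is the set of all bare edges. Otherwise $E=\emptyset$.

**Definition 2.** A set $\sigma$ is *guarded* if it is a triple in $\mathcal K(F)$, or a pair of neighbors that is not in $E$. A guarded set is *hidden* if $e_\sigma>|\mu_\sigma|$, and *exposed* otherwise.

**Definition 3.** A configuration $F'$ is *admissible* for $F$ if every $i$ satisfies the following conditions.

- **(C1) Anchors.** $q_\sigma\in F_i'$ for each exposed $\sigma\ni i$ with $\mu_\sigma\le0$.
- **(C2) Fences.** $s_i'(\theta_{ij})\le s_i(\theta_{ij})+\mu_\sigma/2$ for each exposed $\sigma=\{i,j\}$ with $\mu_\sigma>0$.
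- **(C3) Allowance.** $d_H(F_i',F_i)\le\varepsilon_i$, where $2\varepsilon_i$ is the least of:
  - $\rho$ and the inradius $\omega_i$ of $F_i$;
  - the numbers $e_\sigma$ for hidden $\sigma\ni i$;
  - the numbers $e_{\sigma,i}$ for pairs and triples $\sigma\subset\mathcal N_i$ with $e_{\sigma,i}>|\mu_\sigma|$.

These conditions restrict each $F_i'$ separately, so no quadcopter needs to know how the others move.

**Lemma 1.** *Every $\varepsilon_i$ is positive, and $F$ is admissible for itself. The constraints on $F_i'$ are determined by $F_i$ and the $F_j$ with $j\in\mathcal N_i$.*

*Proof.* The first two claims follow from the definitions. Guarded sets containing $i$ lie in $\mathcal N_i\cup\{i\}$, and the test for a bare edge at $i$ involves only FOVs that meet $F_i$.

It remains to consider $e_\sigma$ for $\sigma\ni i$, and $e_{\sigma,i}$. Restrict the index $l$ in $g_\sigma$ to $\mathcal N_i\cup\{i\}$. This index set contains $\sigma$, so the restricted function is still nonnegative. Where $d_i(q)\le\rho$, the omitted terms are negative, so the value is unchanged. Where $d_i(q)>\rho$ and $i\in\sigma$, both versions exceed $\rho$. Hence $e_\sigma$ and $e_{\sigma,i}$ are unchanged. ∎

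To compare $F$ with an admissible $F'$, we use the parts of the FOVs that are common to both. Define
$$I_i=F_i\cap F_i',\qquad J=\bigcup_{l\in\mathcal N}\operatorname{Int}I_l,\qquad O_\sigma=\bigcap_{i\in\sigma}(F_i\cup F_i').$$

**Lemma 2.** *Every $I_i$ is nonempty. If $\sigma$ is a triple in $\mathcal K(F)$, or any pair outside $E$, then $I_\sigma\neq\emptyset$ or $O_\sigma\subset J$.*

*Proof.* See Appendix A. ∎

Write $\mathcal K_E(G)=\mathcal K(G)\cup E$. The next two lemmas correspond to the two ways of forming a hole. The first rules out sealing a bay, and the second rules out uncovering an interior patch.

**Lemma 3.** *$H_1(\mathcal K_E(G),\mathcal K_E(I))=0$ for both $G=F$ and $G=F'$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *$H_2(\mathcal K_E(F),\mathcal K_E(I))=0$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $F$ be any configuration of planar convex bodies, and let $F'$ be admissible for $F$. Then $\beta_1(F')\le\beta_1(F)$. If $E=\emptyset$, then also $\beta_0(F')=\beta_0(F)$.*

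*Proof.* We use the long exact sequence of a pair. By Lemma 3, the map $H_1(\mathcal K_E(I))\to H_1(\mathcal K_E(F'))$ is surjective. By Lemma 4, the map $H_1(\mathcal K_E(I))\to H_1(\mathcal K_E(F))$ is injective. Adding edges to a complex cannot reduce $\dim H_1$. Theorem 1 therefore gives
$$\beta_1(F')\le\dim H_1(\mathcal K_E(F'))\le\dim H_1(\mathcal K_E(I))\le\dim H_1(\mathcal K_E(F)). \tag{4}$$
Since $E\subset\mathcal K(F)$, the last term equals $\beta_1(F)$.

Now let $E=\emptyset$. The three nerves have the same vertices, so Lemma 3 shows that $H_0(\mathcal K(I))$ is isomorphic to both $H_0(\mathcal K(F))$ and $H_0(\mathcal K(F'))$. ∎

**Remark 1.** Suppose that $\sigma$ is guarded, that $d_i(q_\sigma)=\mu_\sigma$ for all $i\in\sigma$, and that no other FOV contains $q_\sigma$. This describes a bay about to close or a trio about to open a hole. Then $e_\sigma\le g_\sigma(q_\sigma)=|\mu_\sigma|$, so $\sigma$ is exposed. It imposes on its members only a fence or an anchor, and neither restricts motion away from the event.

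### B. Algorithm for Preventing a Hole

Consider the circular model, and let bars denote values at $\tau^k$. Quadcopter $i$ forms the finite set $\mathcal B_i^k$ of the following smooth functions of its own state:
$$R_i-\|q_\sigma-c_i\|^2/R_i\qquad\text{for each anchor}, \tag{5a}$$
$$\mu_\sigma/2-\theta_{ij}^\top(c_i-\bar c_i)-(R_i-\bar R_i)\qquad\text{for each fence}, \tag{5b}$$
$$\varepsilon_i/3\pm(x_i-\bar x_i),\quad\varepsilon_i/3\pm(y_i-\bar y_i),\quad\varepsilon_i/3\pm(R_i-\bar R_i), \tag{5c}$$
$$z_i,\quad\lambda_i . \tag{5d}$$

The Hausdorff distance between the current and the sampled disc is $\|c_i-\bar c_i\|+|R_i-\bar R_i|$. Since $\sqrt2+1<3$, nonnegativity of (5a)–(5c) implies (C1)–(C3).

Given a gain $\gamma>0$ and a positive definite matrix $W$, we enforce (5) by the usual CBF program [5]:
$$\begin{aligned}u_i^*=\ &\arg\min_{u_i\in\mathcal U_i}\ (u_i-u_{i,\rm nom})^\top W(u_i-u_{i,\rm nom})\\ &\text{s.t.}\quad\nabla b(\mathbf p_i)^\top u_i\ge-\gamma\,b(\mathbf p_i)\quad\text{for all }b\in\mathcal B_i^k .\end{aligned} \tag{6}$$
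When $\mathcal U_i$ is a polyhedron, this is a quadratic program in four variables.

> **Algorithm 1** (Quadcopter $i$, interval $k$)
> 1. At $\tau^k$, exchange states with the neighbors $\mathcal N_i$.
> 2. Compute the anchors, fences and allowance of Definition 3.
> 3. Form $\mathcal B_i^k$ from (5).
> 4. On $[\tau^k,\tau^{k+1})$, apply the solution of (6).

### C. Validity of the Proposed Algorithm

We call (6) *strictly feasible* if some $u_i\in\operatorname{Int}\mathcal U_i$ satisfies all of its inequalities strictly. The following is our main result.

**Theorem 3.** *Consider the circular model of Section III under Algorithm 1, with any $\rho,\gamma>0$, any sampling sequence, and any initial state.*

1. *A closed-loop solution exists, and every solution extends to $[0,\infty)$.*
2. *Along every solution, (6) is strictly feasible for all $i$ and $t$.*
3. *Along every solution,*
$$\beta_1(F(t))\le\beta_1(F(\tau^k))\le\beta_1(F(0))\quad\text{for all }t\in[\tau^k,\tau^{k+1}].$$
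*In particular, a team that starts without holes never has one. If $E=\emptyset$ is used, $\beta_0(F(t))$ is constant.*

*Proof.* Fix $k$. Let $\mathcal D$ be the set of team states at which all functions (5a) are nonnegative and all functions (5b)–(5d) are positive. By Lemma 1, the state at $\tau^k$ lies in $\mathcal D$.

*Feasibility.* At a state in $\mathcal D$, consider the slow climb $u_i^\circ=[0\ 0\ \delta\ 0]^\top$ with $\delta>0$. Every function $b$ of type (5a) satisfies
$$\nabla b^\top u_i^\circ=\frac{\delta r}{\lambda_i}\Big(1+\frac{\|q_\sigma-c_i\|^2}{R_i^2}\Big)>0\ge-\gamma b .$$
For small $\delta$, the remaining inequalities hold strictly and $u_i^\circ\in\operatorname{Int}\mathcal U_i$. So (6) is strictly feasible on an open neighborhood of $\mathcal D$.

*Continuity.* Take a sequence of times and states converging to a point of this neighborhood, and let $u_i^\circ$ be strictly feasible at the limit. It is eventually feasible along the sequence, so the minimizers are bounded. Their accumulation points are feasible at the limit. If $u$ is any feasible input at the limit and $0<s<1$, then $(1-s)u+su_i^\circ$ is eventually feasible. Comparing costs and letting $s\to0$ shows that every accumulation point is optimal. The minimizer is unique, so $u_i^*$ is continuous.

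*Existence.* Peano's theorem now gives a local solution. Along any solution, $\dot b\ge-\gamma b$, so
$$b(\mathbf p_i(t))\ge e^{-\gamma(t-\tau^k)}\,b(\mathbf p_i(\tau^k)). \tag{7}$$
The state therefore stays in $\mathcal D$. There $u_i=0$ is feasible, so $\|u_i^*-u_{i,\rm nom}\|_W\le\|u_{i,\rm nom}\|_W$ and the inputs are bounded. Together with (7), this confines the solution to a compact subset of $\mathcal D$. It thus extends to $\tau^{k+1}$, and induction on $k$ proves claims 1 and 2.

*Safety.* By (7), $F(t)$ is admissible for $F(\tau^k)$ on the closed interval $[\tau^k,\tau^{k+1}]$. Theorem 2 and induction on $k$ give claim 3. ∎

No hypothesis is needed at switching times, because each new set of constraints is satisfied by the state from which it is computed.

## V. Conservativeness and Limits of Local Communication

A team that never moves also creates no holes, so we next examine which motions the algorithm permits.

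### A. Motions That Are Left Unmodified

Define the margin
$$h(F)=\min\Big\{\rho,\ \min_i\omega_i,\ \min_{|\sigma|\in\{2,3\}}\max\{|\mu_\sigma|,e_\sigma\}\Big\}.$$
It plays a role similar to that of the weak feature size [19]. By (1), $h$ is continuous in the Hausdorff distance. We call $F$ *regular* if $h(F)>0$, a property that does not depend on the value of $\rho>0$. Definitions 2 and 3, together with $e_{\sigma,i}\ge e_\sigma$, give
$$\varepsilon_i\ge h(F)/2,\qquad|\mu_\sigma|\ge h(F)\ \text{ for every exposed }\sigma. \tag{8}$$

Parametrize disc configurations by their centers and radii. Let $\mathcal S$ be the set of those with $\beta_0=1$ and $\beta_1=0$.

**Lemma 5.** *The interior of $\mathcal S$ consists exactly of the regular configurations in $\mathcal S$.*

*Proof.* See Appendix D. ∎

**Theorem 4.** *In the circular model, consider a nominal motion $\dot{\mathbf p}_i=u_{i,\rm nom}\in\mathcal U_i$ on $[0,t_1]$ whose configurations are all regular. This includes every such motion in $\operatorname{Int}\mathcal S$. Let $h_0=\min_th(F(t))>0$, and let $v>0$ be an upper bound on $\|\dot c_i\|+|\dot R_i|$ for all $i$. Suppose that, for all $k$, $i$ and $t$,*
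$$\tau^{k+1}-\tau^k\le\frac{h_0}{12v},\qquad\gamma\ge\max\Big\{\frac{12v}{h_0},\ \frac{|\dot z_i|}{z_i},\ \frac{|\dot\lambda_i|}{\lambda_i}\Big\}.$$
*Then (6) returns $u_i^*=u_{i,\rm nom}$ along the entire motion.*

*Proof.* Within a sampling interval, $\|c_i-\bar c_i\|+|R_i-\bar R_i|\le h_0/12$. By (8), the functions (5b) and (5c) are then at least $h_0/12$, and their rates of change are at most $v$ in magnitude.

For an anchor, (8) gives $R_i-\|q_\sigma-c_i\|\ge11h_0/12$. The function (5a) is at least this large, and its rate of change is at most $2v$ in magnitude. The conditions for (5d) hold by the choice of $\gamma$. Hence $u_{i,\rm nom}$ is feasible in (6), and so it is the minimizer. ∎

### B. Limits of Local Filters

In this subsection, nominal inputs are prescribed functions of time, and we allow $\rho=0$. We use the following terms for a filter.

- It is *$(\kappa,\rho)$-local* if $u_i(t)$ is determined by the states and nominal inputs, at times $s\le t$, of the quadcopters within $\kappa$ hops of $i$ in $\mathcal G_\rho(s)$.
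- It is *passive* if a quadcopter whose nominal input is identically zero stays at rest while there is no hole.
- It is *safe* if, for all nominal inputs, no solution that starts without holes develops one.
- It *executes* a nominal motion if that motion is a closed-loop solution.

Algorithm 1 is $(1,\rho)$-local, passive and safe. The communication graph of [1] is a subgraph of $\mathcal G_0$.

**Theorem 5.** *Consider the circular model with $n\ge3$ and $1\le\kappa\le\infty$. In each case below there is a motion of the stated kind that no safe, passive, $(\kappa,\rho)$-local filter executes, however slowly it is run.*

1. *If $\rho=0$: a regular hole-free motion.*
2. *If $\rho=0$ and $n\ge\kappa+2$: a motion in $\operatorname{Int}\mathcal S$.*
3. *If $\kappa<\infty$ and $n$ is large enough in terms of $\kappa$ and $\rho$: a hole-free motion in which two covered components merge.*

*Proof.* Place $c_1,\dots,c_n$ in order at the vertices of a regular $n$-gon with side $2$. All radii will be at most $1.1$. Nonadjacent vertices are at least $2\sqrt2$ apart, so only adjacent discs can meet. Only Quadcopter $n$ has a nonzero nominal input, which increases $R_n$ strictly on $[0,t_1]$. In each case we compare two motions, A and B.

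| Case | Fixed radii in B | $R_n$ in A and B | Change made in A |
|---|---|---|---|
| 1 | all $1.1$ | $0.8\to0.9$ | all fixed radii $1.05$ |
| 2 | $R_1=1$, others $1.1$ | $0.95\to1$ | $R_1=0.95$ |
| 3 | $R_1=1$, others $1.1$ | $0.95\to1$ | $R_m=0.5$, $m=\lfloor n/2\rfloor$ |

In B, the nerve is a forest before $t_1$ and an $n$-cycle with no triangle at $t_1$. For $n=3$, the absence of a triangle follows because a tangency point is at least $\sqrt3>1.1$ from the opposite center. So B creates a hole.

In A, the nerve is always a forest. In cases 1 and 2, no $\mu_\sigma$ ever vanishes, so A is regular. In case 2 the nerve is a path, so A lies in $\operatorname{Int}\mathcal S$ by Lemma 5. In case 3, two components merge at $t_1$.

Before $t_1$, Quadcopter $n$ receives the same information in A and B. In case 1 it is isolated. In case 2, Quadcopter 1 is $n-1>\kappa$ hops away. In case 3, $\|c_m-c_n\|>\kappa(\rho+2.2)$ for large $n$, so Quadcopter $m$ is more than $\kappa$ hops away.

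By passivity, all other quadcopters stay at rest. A filter that executes A therefore also executes B, and it is not safe. ∎

**Remark 2.** Global information does allow the fences between components to be lifted. The proof of (4) uses only one property of $E$: no pair in $E$ lies in a triple of $\mathcal K(F)$. We may therefore add to $E$ pairs that join different components and form a forest on the set of components. The last term of (4) still equals $\beta_1(F)$, and the added pairs carry no fence.

## VI. Conclusion

We gave one-hop constraints under which a move of planar convex FOVs cannot increase the number of holes. For circular FOVs with single-integrator dynamics, they yield a CBF filter that is strictly feasible from every initial state and prevents holes of every size, including at graph changes. With a sufficient sampling rate and gain, the filter leaves regular motions unmodified. Its communication margin and its restriction on merging are unavoidable in the sense of Theorem 5.

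The filter prevents holes but does not guarantee that existing ones close. Combining it with a repair law such as that of [11] is a natural next step. Asynchronous sampling, localization errors and higher-order dynamics also remain to be treated.

## Appendix A: Proof of Lemma 2

At the center of a largest inscribed disc of $F_i$, (1) and (C3) give $d_i'\le-\omega_i/2$. Hence $I_i\ne\emptyset$. There are four possibilities for $\sigma$.

*A pair of non-neighbors.* The two FOVs are more than $\rho$ apart, and both allowances are at most $\rho/2$. So $O_\sigma=\emptyset$.

*Exposed, with $\mu_\sigma\le0$.* By (C1), $q_\sigma\in I_\sigma$.

*Exposed, with $\mu_\sigma>0$.* Then $\sigma$ is a pair $\{i,j\}$. By (3) and (C2), a strip of width $\mu_\sigma$ separates $F_i\cup F_i'$ from $F_j\cup F_j'$. So $O_\sigma=\emptyset$.

*Hidden.* Let $q\in O_\sigma$. By (C3), $d_i(q)\le e_\sigma/2$ for all $i\in\sigma$. Since $g_\sigma(q)\ge e_\sigma>0$, some $l$ satisfies
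$$-d_l(q)=g_\sigma(q)\ge e_\sigma .$$
If $l\in\sigma$, then $2\varepsilon_l\le e_\sigma\le-d_l(q)$.

If $l\notin\sigma$, then $q$ lies in $F_l$ and within distance $\rho$ of every member of $\sigma$, so $\sigma\subset\mathcal N_l$. Moreover,
$$|\mu_\sigma|<e_\sigma\le e_{\sigma,l}\le g_\sigma(q).$$
Thus $e_{\sigma,l}$ enters (C3), and again $2\varepsilon_l\le-d_l(q)$.

In both cases, (1) gives $d_l'(q)\le d_l(q)/2<0$. Hence $q\in\operatorname{Int}I_l\subset J$. ∎

## Appendix B: Proof of Lemma 3

Pass from $I$ to $G$ by enlarging one set at a time. By the exact sequence of a triple, it suffices to treat one step. Suppose that $I_i$ is replaced by $G_i$, while the other sets $X_m$ satisfy $I_m\subset X_m\subset G_m$. Let $\mathcal K^-\subset\mathcal K^+$ be the nerves before and after this step, each with $E$ added.

The group $H_1(\mathcal K^+,\mathcal K^-)$ is generated by the *new* edges, those in $\mathcal K^+\setminus\mathcal K^-$. A new edge has the form $\{i,m\}\notin E$ with $I_i\cap X_m=\emptyset$. Then $I_{\{i,m\}}=\emptyset$, and Lemma 2 gives
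$$G_i\cap X_m\subset O_{\{i,m\}}\subset J. \tag{9}$$

Let $L$ be the graph on the indices $m\ne i$ with $G_i\cap X_m\ne\emptyset$, in which $m$ and $m'$ are adjacent if $G_i\cap X_m\cap X_{m'}\ne\emptyset$. For adjacent $m,m'$, the triangle $\{i,m,m'\}$ lies in $\mathcal K^+$ and its side $\{m,m'\}$ lies in $\mathcal K^-$. Hence $\{i,m\}$ and $\{i,m'\}$ have the same relative class. It suffices to show that every component $C$ of $L$ contains an $m$ with $\{i,m\}\in\mathcal K^-$.

Suppose instead that all edges $\{i,m\}$ with $m\in C$ are new. The set
$$Z=G_i\cap\bigcup_{m\in C}X_m$$
is nonempty, closed, and disjoint from $I_i$. Take $q\in Z$, say $q\in X_m$ with $m\in C$. By (9), $q\in\operatorname{Int}I_l$ for some $l$, and necessarily $l\ne i$. Since $q\in G_i\cap X_m\cap X_l$, we have $l\in C$. Hence $G_i\cap\operatorname{Int}I_l\subset Z$.

So $Z$ is also open in the connected set $G_i$. It follows that $Z=G_i$, which contains the nonempty set $I_i$. This is a contradiction. ∎

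## Appendix C: Proof of Lemma 4

No triangle of $\mathcal K(F)$ has a side in $E$. Adding $E$ therefore changes neither the relative 2-cycles nor the relative 2-boundaries, and it suffices to prove $H_2(\mathcal K(F),\mathcal K(I))=0$.

As before, we treat one step. Let $X$ be a family of compact convex sets with $X_i=I_i$ and $I_m\subset X_m\subset F_m$ for all $m$. Let $\mathcal K^-=\mathcal K(X)$, and let $\mathcal K^+$ be the nerve after $X_i$ is replaced by $F_i$. Put $A=\bigcup_mX_m$.

**Reduction to a planar statement.** Let $M$ be the nerve of the nonempty sets among $X_m\cap F_i$, $m\in\mathcal N$. Let $M_0$ be the closed star of the vertex $i$ in $M$. The simplices of $M\setminus M_0$ are the sets $\nu\not\ni i$ with
$$X_\nu\cap F_i\ne\emptyset,\qquad X_\nu\cap I_i=\emptyset .$$
The map $\nu\mapsto\nu\cup\{i\}$ is a bijection from these onto $\mathcal K^+\setminus\mathcal K^-$. It commutes with the relative boundary operators, because the face $\nu$ lies in $\mathcal K^-$. Since $M_0$ is a cone,
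$$H_2(\mathcal K^+,\mathcal K^-)\cong H_1(M,M_0)\cong H_1(M).$$
By Theorem 1, it remains to show that the complement of $A\cap F_i$ has no bounded component.

**Choice of an extreme point.** Suppose that $\Omega$ is such a component. The complement of $F_i$ is connected and unbounded, so $\Omega\subset F_i$ and hence $\Omega\cap A=\emptyset$. Any connected set that avoids $A$ and meets $\Omega$ is contained in $\Omega$.

The function $f=\operatorname{dist}(\cdot,I_i)$ is convex and continuous, and it is positive on $\Omega$. Its maximum over the convex hull of $\overline\Omega$ is attained at an extreme point $q$ of that hull. This point lies in $\overline\Omega\subset F_i$, and $f(q)>0$. Since $J$ is an open subset of $A$, we have $q\notin J$.

Let $\Sigma=\{m:q\in X_m\}$, so that $i\notin\Sigma$. Choose an open disc $B$ centered at $q$ that misses every $X_m$ with $m\notin\Sigma$.

**Case $|\Sigma|\le1$.** At most one of the convex sets $X_m$ meets $B$. Through each $x\in\Omega\cap B$ there is a line that misses this set. The chord cut from $B$ by that line avoids $A$, so it lies in $\Omega$. Let $x\to q$ along a sequence for which the directions of the lines converge. In the limit we obtain a diameter of $B$ contained in $\overline\Omega$. This contradicts the extremality of $q$.

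**Case $|\Sigma|\ge2$.** Every triple $\sigma\subset\Sigma\cup\{i\}$ satisfies $q\in F_\sigma\setminus J$. By Lemma 2, $I_\sigma\ne\emptyset$. Helly's theorem then gives a point
$$y\in I_i\cap\bigcap_{m\in\Sigma}I_m .$$
Let $x\in\Omega$ and $m\in\Sigma$. The ray $\{x+s(x-y):s\ge0\}$ misses $X_m$, because $X_m$ is convex and contains $y$ but not $x$.

Fix $s>0$ so small that $q_s=q+s(q-y)\in B$. For $x\in\Omega$ close to $q$, the segment from $x$ to $x+s(x-y)$ lies in $B$ and so avoids $A$. It therefore lies in $\Omega$. Letting $x\to q$ gives $q_s\in\overline\Omega$.

Finally, $q=(q_s+sy)/(1+s)$ and $f(y)=0$. Convexity yields $f(q_s)\ge(1+s)f(q)>f(q)$, which contradicts the maximality of $f(q)$. ∎

## Appendix D: Proof of Lemma 5

Let $F\in\mathcal S$ be regular, and take $E=\emptyset$. By (1) and (8), every $F'$ with $\max_id_H(F_i',F_i)\le h(F)/2$ is admissible. By Theorem 2, all such disc configurations lie in $\mathcal S$. So $F\in\operatorname{Int}\mathcal S$.

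Conversely, suppose that $F\in\operatorname{Int}\mathcal S$ and $h(F)=0$. Then $\mu_\sigma=e_\sigma=0$ for some pair or triple $\sigma$. Hence some $q\in F_\sigma$ lies in the interior of no disc. If $\sigma$ is a triple containing a pair with $\mu=0$, replace $\sigma$ by that pair. In either case, the discs of every proper face of $\sigma$ now have a common interior point. The discs of $\sigma$ itself have none, so strict convexity gives $F_\sigma=\{q\}$.

Slightly reduce all radii outside $\sigma$, so that these discs miss $q$. This gives $G\in\operatorname{Int}\mathcal S$ such that $\sigma$ is a maximal simplex of $\mathcal K(G)$. Then slightly reduce one radius in $\sigma$. This gives $G'\in\mathcal S$ whose nerve contains every proper face of $\sigma$ and is contained in $\mathcal K(G)\setminus\{\sigma\}$.

Because $G'$ is connected and hole-free, $\partial\sigma=\partial\xi$ for some chain $\xi$ in $\mathcal K(G')$. Thus $\sigma+\xi$ is a cycle of dimension 1 or 2 in $\mathcal K(G)$. It contains the maximal simplex $\sigma$, so it is not a boundary. But $H_1(\mathcal K(G))=H_2(\mathcal K(G))=0$ by Theorem 1, a contradiction. ∎
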